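# Kinetic Schrödinger Bridges Beyond the Exponential Map: A Coxeter-Number Exponent on Noncompact Simple Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic Schrödinger bridges transport one distribution on a Lie group to another while a latent velocity evolves in the Lie algebra. Zhang, Zhao and Ma developed them for compact groups and left noncompact groups open. We study short horizons $T$, for their Ornstein–Uhlenbeck reference and for endpoint laws with bounded, compactly supported densities. On a compact group the entropic cost is $O(T^{-2})$. On a noncompact simple matrix group, suppose that no coupling has its displacement in the closure of the image of the exponential map. We prove that the cost then lies between constant multiples of $T^{-2-1/h}$ and $T^{-2-1/h}\log^2(1/T)$, where $h$ is the Coxeter number of the restricted root system. Both orders occur on $SL_n(\mathbb R)$ for $n\ge4$. Under the same hypothesis, the time-rescaled bridges have no weak limit point, and calibration by reweighting reference samples needs $\exp(cT^{-2-1/h})$ samples. On $SL_2(\mathbb R)$, $T^{5/2}$ times the cost converges to an optimal transport cost defined by Hill's equation.

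**Keywords:** Schrödinger bridge, noncompact Lie group, latent velocity, small-time asymptotics, Coxeter number

## 1 Introduction

Rotations and torsion angles live on compact groups, but linear deformations and symplectic transfer matrices do not. The kinetic bridge of Zhang, Zhao and Ma (2026) makes sense on any matrix group $G$ with Lie algebra $\mathfrak g$. Let $Q$ be the law of their Ornstein–Uhlenbeck reference,

$$dg_t=g_t\xi_t\,dt,\qquad d\xi_t=-\gamma\xi_t\,dt+\sqrt{2\gamma}\,dW_t,\qquad (g_0,\xi_0)\sim\rho_0\otimes\mathcal N(0,I),\tag{1.1}$$

with $\gamma>0$ fixed. When only the group coordinate is observed, the bridge $P^{\rm SB}$ attains

$$\mathcal C_T=\inf\{\mathrm{KL}(P\|Q):\ g_0\sim\rho_0,\ g_T\sim\rho_1\text{ under }P\}.\tag{1.2}$$

Their algorithms, and their verification of the endpoint kernel condition, rely on compactness. We ask what an extension to noncompact groups can achieve as $T\to0$. This is the regime in which a Schrödinger bridge is expected to approach optimal transport.

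There are two evident ways to move mass. Choosing the latent initial velocity costs about $T^{-2}$, but produces only displacements of the form $\exp A$. Steering through the noise costs about $T^{-3}$. One might therefore expect $\operatorname{diag}(-2,-\frac12)$, which has no real logarithm, to cost $T^{-3}$.

A cheaper mechanism combines the two. After rescaling time to $[0,1]$, consider the velocity

$$\eta_s=\begin{pmatrix}0&R\\ q(s)/R&0\end{pmatrix}.$$

It is conjugate to Hill's equation $y''=qy$, where parametric resonance produces distinct negative multipliers. Its cost is about $R^2T^{-2}+R^{-2}T^{-3}$, whose minimum has order $T^{-5/2}$. We show that this mechanism is optimal and find its counterpart on every noncompact simple matrix group.

**Contributions.** For bounded, compactly supported endpoint densities, we prove the following.

1. **A sharp exponent.** If the endpoints cannot be coupled through the closure of $\exp\mathfrak g$, then $\mathcal C_T=T^{-2-1/h+o(1)}$. A further coupling obstruction forces the exact order $T^{-2-1/h}\log^2(1/T)$.
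2. **Limits on the noncompact extension.** Under the first hypothesis, the bridges are not tight as $T\to0$. Calibration by reweighting reference pairs needs at least $\exp(cT^{-2-1/h})$ pairs.
3. **An exact limit.** On $SL_2(\mathbb R)$ we determine $\lim T^{5/2}\mathcal C_T$ for all such endpoint densities.

## 2 Related Work

**Schrödinger bridges and their limits.** Mikami (2004) and Léonard (2012) obtained optimal transport as a small-noise limit. Adu et al. (2026) treat sub-Riemannian references, and Mahmood et al. (2026) study the Brownian Schrödinger problem on compact groups. Chiarini et al. (2022) analyze the Euclidean kinetic problem with latent velocities for long horizons. The dynamics (1.1) on compact groups appears in Kong and Tao (2024).

**Small-time estimates for degenerate diffusions.** Ren et al. (2026) study logarithmic asymptotics for kinetic equations with singular drift. The closest work in spirit is Ben Arous and Wang (2019). For diffusions started at a point, they obtain graded large deviation speeds in the nilpotent case, and a squared logarithm in a solvable example. Our exponent has a different origin: a competition between the noise and an unobserved initial velocity.

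**Nonnormal matrices and principal gradings.** The $1/n$ power in eigenvalue perturbation theory (Henrici, 1962) and the freezing method for slowly varying systems (Alekseev and Vinograd, 1966) are ancestors of our lower bound. We also use minimal vectors (Kempf and Ness, 1979; Richardson and Slodowy, 1990), and the principal triple and cyclic element of Kostant (1959). Steering with a periodic drift is classical in geometric control. Block approximation of couplings comes from Carlier et al. (2017).

**Position of this work.** We know of no earlier short-horizon estimate for (1.2) outside the exponential image. The main new ingredients are the quantitative balancing Lemma A.3, a matching control construction, and the limit on $SL_2(\mathbb R)$.

## 3 Methodology

This section states the results. All proofs are in the Appendix.

### 3.1 Setting and notation

**Assumption 3.1 (Group and endpoints).** The group $G\subset SL_N(\mathbb R)$ is closed, connected, noncompact and stable under transposition, and $\mathfrak g$ is simple. The laws $\rho_0,\rho_1$ have bounded Haar densities with compact support.

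Every connected simple matrix group is conjugate to a transposition-stable one. We use the Frobenius norm $|\cdot|$ on $\mathfrak g$ and put $K=G\cap SO_N$.

Fix a maximal abelian space $\mathfrak a$ of symmetric matrices in $\mathfrak g$. Let $\alpha_i$ be simple restricted roots, and let $\vartheta=\sum n_i\alpha_i$ be the highest root. Every $n_i$ is at least $1$. Define

$$h=1+\sum_i n_i .$$

This is the Coxeter number of the restricted root system, with the convention $h=2r+1$ in type $BC_r$. Let $Z\in\mathfrak a$ satisfy $\alpha_i(Z)=1$ for all $i$. The eigenspaces of $\operatorname{ad}Z$ give a grading $\mathfrak g=\bigoplus_{|j|\le h-1}\mathfrak g_j$.

| Symbol | Meaning |
|---|---|
| $\lambda_T,\ \ell_T$ | $T^{-2-1/h}$ and $\log(1/T)$ |
| $\mathcal E$ | Closure of $\exp\mathfrak g$ in $G$ |
| $\mathcal P$ | Union of the minimal parabolic subgroups, which are the $K$-conjugates of the normalizer of $\mathfrak g_{\ge0}$ |
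| $\mathcal D$ | $\{x^{-1}y:x\in\operatorname{supp}\rho_0,\ y\in\operatorname{supp}\rho_1\}$ |
| $\Phi(\eta)$ | $M_1$, where $M'=M\eta$ and $M_0=1$, for continuous $\eta:[0,1]\to\mathfrak g$ |
| $\omega(\eta)$ | $\sup_s\lvert\eta_s-\eta_0\rvert$ |

The set $\mathcal P$ is closed. On $SL_n(\mathbb R)$ we have $h=n$, and $\mathcal P$ consists of the matrices with real spectrum. The endpoints *can be coupled through* a set $\mathcal S$ if some coupling satisfies $x^{-1}y\in\mathcal S$ almost surely. Constants $c,C>0$ never depend on $T$ or $R$.

### 3.2 The short-horizon cost

**Theorem 3.2 (Coxeter exponent).** Under Assumption 3.1, the following hold for small $T$.

- **(a)** $\mathcal C_T\le C\lambda_T\ell_T^2$.
- **(b)** If the endpoints cannot be coupled through $\mathcal E$, then $\mathcal C_T\ge c\lambda_T$.
- **(c)** If they cannot be coupled through $\mathcal E\cup\mathcal P$, then $\mathcal C_T\ge c\lambda_T\ell_T^2$.
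- **(d)** If $G=SL_n(\mathbb R)$ and $\mathcal D$ lies in the interior of $\mathcal E\cup\mathcal P$, then $\mathcal C_T\le C\lambda_T$.

In (b) and (c) there is $\delta>0$ such that the same bound holds for $\mathrm{KL}(P\|Q)$ whenever the endpoint marginals of $P$ are within bounded-Lipschitz distance $\delta$ of $\rho_0,\rho_1$.

Part (a) makes the cost finite, so the bridge exists and is unique. The theorem rests on a deterministic trade-off between the initial size of a velocity and its later variation.

**Proposition 3.3 (Speed against variation).** Let $G$ be as in Assumption 3.1, let $\mathcal K\subset G$ be compact, and let $R$ be large.

- **(a)** Every $g\in\mathcal K$ equals $\Phi(\eta)$ for some $\eta$ with $|\eta_0|\le CR$ and $\|\eta'\|_2\le CR^{1-h}\log^hR$.
- **(b)** If $\mathcal K\cap\mathcal E=\emptyset$, $\Phi(\eta)\in\mathcal K$ and $|\eta_0|\le R$, then $\omega(\eta)\ge cR^{1-h}$.
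- **(c)** If in addition $\mathcal K\cap\mathcal P=\emptyset$, then $\omega(\eta)\ge cR^{1-h}\log^hR$.
- **(d)** If $G=SL_n(\mathbb R)$ and $\mathcal K\subset\mathcal P$, then (a) holds without the logarithm.

### 3.3 Consequences for calibration and path-law convergence

Zhang, Zhao and Ma assume a lower bound on the endpoint kernel, calibrate by reweighting a pool of reference endpoint pairs, and measure errors in bounded-Lipschitz path distance. Theorem 3.2 bears on all three.

**Corollary 3.4 (Obstructions).** Under Assumption 3.1, suppose that the endpoints cannot be coupled through $\mathcal E$. There are $c,\delta>0$ such that the following hold for small $T$.

1. If the reference law of $(g_0,g_T)$ dominates $m\,\rho_0\otimes\rho_1$, then $m\le e^{-c\lambda_T}$.
2. Suppose that, with probability at least $1/2$, a pool of $N_Q$ reference pairs admits weights bringing its marginals within bounded-Lipschitz distance $\delta$ of $\rho_0,\rho_1$. Then $N_Q\ge e^{c\lambda_T}$.
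3. With $P^{\rm SB}$-probability at least $\delta$,
$$\ell_T^{-3}\le T^{1+1/(2h)}|\xi_0|\le\ell_T^3\qquad\text{and}\qquad\sup_{t\le T}|g_t|\ge T^{-c}.$$
Hence the laws of $(g_{sT})_{s\in[0,1]}$ have no limit point in bounded-Lipschitz path distance as $T\to0$.

### 3.4 The exact limit on $SL_2(\mathbb R)$

For $t<-2$, let $\mathcal H(t)$ be the infimum of $\int_0^1q'^2$ over those $q\in H^1[0,1]$ for which $y''=qy$ has a solution with

$$y(0)=y(1)=0,\qquad y'(0)=1,\qquad y'(1)+1/y'(1)=t.$$

Put $\mathcal H(t)=0$ for $t\ge-2$.

**Theorem 3.5 (Resonant transport).** The function $\mathcal H$ is finite and continuous, and it is positive on $(-\infty,-2)$. For $G=SL_2(\mathbb R)$ and endpoints as in Assumption 3.1,

$$\lim_{T\to0}T^{5/2}\mathcal C_T=\min_{\Gamma\in\Pi(\rho_0,\rho_1)}\int\kappa(x^{-1}y)\,d\Gamma,\qquad\kappa(g)=\sqrt{\frac{\mathcal H(\operatorname{tr}g)}{2\gamma}},$$

where $\Pi(\rho_0,\rho_1)$ is the set of couplings.

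## 4 Examples

For a real matrix $A$ and $\tau>0$,

$$\det(e^A+\tau)=|\det(e^{A/2}+i\sqrt\tau)|^2\ge0.\tag{4.1}$$

So a matrix with a simple negative eigenvalue lies outside $\mathcal E$. Take $\rho_0$ supported close to $1$ and $\rho_1$ supported close to a matrix $g_*$. Put

$$g_\circ=\operatorname{diag}(-2,-\tfrac12)\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus I.$$

| Group | $g_*$ | Exact order of $\mathcal C_T$ |
|---|---|---|
| $SL_n(\mathbb R)$, $n\ge2$ | Distinct real eigenvalues, some negative | $T^{-2-1/n}$ |
| $SL_n(\mathbb R)$, $n\ge4$ | $g_\circ$ | $T^{-2-1/n}\log^2(1/T)$ |
| $Sp_{2n}(\mathbb R)$, $n\ge2$ | $g_\circ$ | $T^{-2-1/(2n)}\log^2(1/T)$ |

For $n\le3$, an element of $SL_n(\mathbb R)$ with a nonreal eigenvalue has a real logarithm, so Theorem 3.2(d) always applies. The table therefore contains the exact worst-case order on every $SL_n(\mathbb R)$.

In general, $\mathcal E\ne G$ exactly when $G$ has a disconnected Cartan subgroup (Borel; see Hofmann and Mukherjea, 1978). This includes the split form of $E_8$, where the exponent is $2+1/30$.

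## 5 Limitations and Future Work

When the hypothesis of Theorem 3.2(b) holds but those of (c) and (d) fail, our bounds differ by $\log^2(1/T)$. We obtain the leading constant only on $SL_2(\mathbb R)$. The sample bound concerns reweighting of unconditioned reference pairs and does not cover guided proposals. Groups that are not simple, including $SE(3)$, are not treated.

## 6 Conclusions

On a simple matrix group, transport that must leave $\mathcal E$ has short-horizon exponent $2+1/h$. The optimal bridge uses a large latent velocity to amplify a small control, and with probability bounded below its paths leave every compact set. Any noncompact extension of the observed-endpoint framework that keeps the reference (1.1) has to accommodate these effects.

# Appendix

## A Technical Details Supporting the Main Text

### A.1 Time change and entropy bounds

Let $\mu_T$ be the reference law of $g_0^{-1}g_T$. By entropy disintegration, $\mathcal C_T$ is the infimum of $\mathrm{KL}(\Gamma\|\mathcal R_T)$ over couplings $\Gamma$, where $\mathcal R_T$ is the reference law of $(g_0,g_T)$.

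Put $r_T=(1-e^{-\gamma T})/\gamma\sim T$ and $s(t)=(1-e^{-\gamma t})/(\gamma r_T)$. Define $\eta_{s(t)}=\xi_t/\dot s(t)$. Then $g_0^{-1}g_T=\Phi(\eta)$, and

$$\eta_{s(t)}=r_T\bigl(\xi_0+\widetilde W_{e^{2\gamma t}-1}\bigr)\tag{A.1}$$

for a Brownian motion $\widetilde W$ independent of $\xi_0$. Hence, for $T\le1$,

$$Q\bigl(|\eta_0|>R\ \text{ or }\ \omega(\eta)\ge v\bigr)\le Ce^{-cR^2/T^2}+Ce^{-cv^2/T^3}.\tag{A.2}$$

For deterministic $\eta\in H^1$, define

$$I_T(\eta)=\frac{|\eta_0|^2}{2T^2}+\frac{\|\eta'\|_2^2}{4\gamma T^3},\qquad\mathcal A_T(g)=\inf_{\Phi(\eta)=g}I_T(\eta).$$

The function $\mathcal A_T$ is finite because $G$ is connected, and lower semicontinuous by weak compactness.

A *block coupling* is a coupling that is a finite sum $\sum c_{ij}\,\rho_0|_{B_i}\otimes\rho_1|_{B_j}$. Block couplings include the product, and fine partitions show that they are weakly dense among all couplings. Under a block coupling, the density $w$ of $x^{-1}y$ is a sum of convolutions of $L^2$ functions. It is therefore continuous, with support in $\mathcal D$.

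**Lemma A.1 (From action to entropy).** Fix a block coupling and a compact neighborhood $U$ of $1$. With $w_U(g)=\max_{y\in U}w(gy)$,

$$\mathcal C_T\le(1+o(1))\int w_U\,\mathcal A_T\,dg+O(1).$$

*Proof.* Let $\Phi(\eta)=g$, put $\zeta_t=\dot s(t)\eta_{s(t)}$, and solve $\dot p=p\zeta$ with $p_0=1$. Let $(g_t,\xi_t)$ be a reference path with $g_0=1$. The path $p_tg_t$ has velocity $\xi_t+\operatorname{Ad}(g_t^{-1})\zeta_t$. It solves (1.1) with initial velocity $\xi_0+\zeta_0$ and driving path $W+\int u\,dt$, where

$$\sqrt{2\gamma}\,u=\operatorname{Ad}(g_t^{-1})(\dot\zeta+\gamma\zeta)+[\operatorname{Ad}(g_t^{-1})\zeta,\xi_t].$$

An adapted shift of Brownian motion has relative entropy at most $\frac12\mathbb E\int|u|^2$ (Föllmer's inequality; see Lehec, 2013). We have $\dot\zeta+\gamma\zeta=\dot s^2\eta'$, so

$$\|\dot\zeta+\gamma\zeta\|_2^2\le r_T^{-3}\|\eta'\|_2^2,\qquad\|\zeta\|_2^2\le CT\,I_T(\eta).$$

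Also $\|\operatorname{Ad}g_t^{-1}\|\le\exp(C\int_0^T|\xi|)$, and every moment of the right side tends to $1$. Adding the initial entropy $\frac12|\zeta_0|^2$ and projecting to time $T$ gives, uniformly in $g$,

$$\mathrm{KL}(g\mu_T\|\mu_T)\le(1+o(1))\mathcal A_T(g).\tag{A.3}$$

Thus $\mu_T$ is quasi-invariant, so it has a positive Haar density $k$. Put $f=(-\log k)_+$. The left side of (A.3) is $\int k(y)\log\frac{k(y)}{k(gy)}\,dy$, and the negative part of this integrand integrates to at most $1$. Since

$$f(gy)\le\Bigl(\log\frac{k(y)}{k(gy)}\Bigr)_++f(y)\qquad\text{and}\qquad kf\le1,$$

we get $\int_Uf(gy)\,\mu_T(dy)\le(1+o(1))\mathcal A_T(g)+C$. By unimodularity,

$$\mu_T(U)\int wf=\int_U\!\int w(gy)f(gy)\,dg\,\mu_T(dy)\le\int w_U\bigl[(1+o(1))\mathcal A_T+C\bigr].$$

Finally, $\mu_T(U)\to1$, and the block coupling has relative entropy at most $C+\int wf$. ∎

The proof applies to every connected unimodular matrix group. On a compact group, constant velocities give $\mathcal A_T\le CT^{-2}$, hence $\mathcal C_T=O(T^{-2})$.

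### A.2 Nearly normal velocities

A real matrix $S$ is *normal* if $[S,S^\top]=0$. Let $\sigma(S)$ be the largest real part of its eigenvalues, and let $\operatorname{spr}$ denote spectral radius. If $S$ is normal and traceless, its symmetric part has norm at most $C\sigma(S)$.

**Lemma A.2 (Stability).** Let $S\in\mathfrak g$ be normal, let $B:[0,1]\to\mathfrak g$ be continuous with $|B|\le L$, and put $M=\Phi(S+B)$.

- **(a)** $\sigma(S)\le\log\operatorname{spr}M+2NL$, and $\|M\|_{\rm op}\le e^{\sigma(S)+L}$.
- **(b)** For each compact $\mathcal K\subset G\setminus\mathcal E$ there is $\epsilon_{\mathcal K}>0$, independent of $S$, such that $M$ is not $G$-conjugate to an element of $\mathcal K$ when $L\le\epsilon_{\mathcal K}$.

*Proof of (a).* For $t\in[0,1]$, let $M_s$ be the flow of $S+tB$. Let $v$ be a left eigenvector of $M_1$ with eigenvalue $e^z$. Then $w_s=e^{-zs}vM_s$ is periodic and satisfies $w'+w(z-S)=twB$. Parseval's identity and normality give

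$$\operatorname{dist}(\operatorname{Re}z,\operatorname{Re}\operatorname{spec}S)\le L.$$

So the continuous function $t\mapsto\log\operatorname{spr}\Phi(S+tB)$ starts at $\sigma(S)$ and stays in a union of $N$ intervals of length $2L$. This proves the first bound. The second is Grönwall's inequality.

*Proof of (b).* Suppose that $M_j=\Phi(S_j+B_j)$ is conjugate to $g_j$, where $g_j\to g\in\mathcal K$ and $B_j\to0$ uniformly. By (a), the matrices $e^{sS_j}$ are bounded for $|s|\le1$. Duhamel's formula gives $M_j-e^{S_j}\to0$. Along a subsequence both converge to a normal matrix $y\in G$ with the same spectrum as $g$.

Let $f$ equal $\lambda$ on a small disc around each eigenvalue $\lambda$ of $y$. The matrix function $f$ is continuous and commutes with conjugation, and $f(g)$ is the semisimple part $g_s$ of $g$.

We use the following local fact. Let $z\in G$ be diagonalizable over $\mathbb C$, with the same spectrum as $y$. Then

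$$\mathfrak g=\ker(\operatorname{Ad}z-1)\oplus\operatorname{im}(\operatorname{Ad}z-1).$$

By the inverse function theorem, each $u\in G$ near $z$ is $G$-conjugate to $ze^Y$, with $Y\in\mathfrak g$ small and commuting with $z$. Since $f(ze^Y)=z$, the matrix $f(u)$ is $G$-conjugate to $z$, and $\log(f(u)^{-1}u)\in\mathfrak g$. We apply this three times.

- Take $z=y$ and $u=M_j$. Then $f(g_j)$ is conjugate to $y$. In the limit, $g=g_se^\nu$, where $g_s\in G$ and $\nu\in\mathfrak g$ is nilpotent and commutes with $g_s$.
- Take $z=g_s$ and $u=f(g_j)$. Since $f(u)=u$, the matrix $g_s$ is conjugate to $y$.
- Take $z=y$ and $u=e^{S_j}$ for one large $j$. Then $y$ is conjugate to $f(u)=e^S$, where $S=S_j-\log(f(u)^{-1}u)\in\mathfrak g$. This $S$ is normal because it is a function of $S_j$.

The set $\mathcal E$ is invariant under conjugation, so we may assume $g_s=e^S$. Write $S=S_-+S_+$ for the skew and symmetric parts. Let $G_1$ be the identity component of the centralizer of $e^S$ in $G$. Its Lie algebra is stable under transposition, hence reductive, and contains $S_\pm$ and $\nu$. Both $S_+$ and $e^{S_-}$ are polynomials in $e^S$, so they commute with $G_1$.

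If $\nu=0$, then $g\in\mathcal E$. Otherwise the Jacobson–Morozov theorem completes $\nu$ to an $\mathfrak{sl}_2$-triple in $\operatorname{Lie}G_1$, with opposite nilpotent $\nu^-$. The element $\nu_k=\nu-\nu^-/k$ generates a compact subgroup. So $e^{S_-}e^{\nu_k}$ lies in a maximal compact subgroup of $G_1$, which is connected. It therefore equals $e^{X_k}$ for some $X_k\in\operatorname{Lie}G_1$. Thus $g=\lim e^{X_k+S_+}\in\mathcal E$. Both cases contradict $g\in\mathcal K$. ∎

### A.3 Balancing a large velocity

**Lemma A.3 (Balancing).** Let $A\in\mathfrak g$, $|A|\le R$ and $0<\epsilon\le R$. There are $k\in K$, a normal $S\in\mathfrak g$ and numbers $m_i\ge0$ with the following property. For $L\in[\epsilon,R]$, define $a_L\in\mathfrak a$ and $x_L\in G$ by

$$\alpha_i(a_L)=\min\{m_i,\log(R/L)\},\qquad x_L=e^{-a_L}k.$$

Then, with $C_0$ depending only on $G$,

$$|\operatorname{Ad}(x_L)A-S|\le C_0L,\qquad\|\operatorname{Ad}x_L\|=e^{\vartheta(a_L)}\le(R/L)^{h-1}.$$

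*Proof.* Let $S$ minimize the norm on the closure of the adjoint orbit of $A$. Differentiating in the direction $[S,S^\top]$ shows that $S$ is normal. Choose $x\in G$ with $|\operatorname{Ad}(x)A-S|\le\epsilon$. Write $x=k'e^{-a}k$ with $k,k'\in K$ and $a$ dominant. Absorb $k'$ into $S$, and put $m_i=\alpha_i(a)$.

Let $\mathcal I=\{i:m_i>\log(R/L)\}$. Split $\mathfrak g=\mathfrak u_-\oplus\mathfrak l\oplus\mathfrak u_+$, where $\mathfrak u_\pm$ collects the positive or negative roots involving some $\alpha_i$ with $i\in\mathcal I$. Put $Y=\operatorname{Ad}(e^{-a}k)A$ and $Y'=\operatorname{Ad}(x_L)A$.

A root of $\mathfrak l$ takes the same value on $a$ and $a_L$. A root $\beta$ of $\mathfrak u_+$ satisfies $\beta(a)\ge\beta(a_L)\ge\log(R/L)$. Therefore

$$Y'_{\mathfrak l}=Y_{\mathfrak l},\qquad|Y_+|\le|Y'_+|\le L,\qquad|Y'_-|\le|Y_-|.$$

In particular $|S_+|\le2L$. Define $Z_{\mathcal I}\in\mathfrak a$ by $\alpha_i(Z_{\mathcal I})=\mathbf 1_{i\in\mathcal I}$. Normality gives

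$$0=\operatorname{tr}(Z_{\mathcal I}[S,S^\top])=\sum_\beta\beta(Z_{\mathcal I})|S_\beta|^2,$$

so $|S_-|^2\le(h-1)|S_+|^2$. Hence $|Y'_-|\le|S_-|+\epsilon\le CL$. All three components of $Y'-S$ are now $O(L)$. The bound on $\operatorname{Ad}x_L$ follows from $\sum n_i=h-1$. ∎

## B Theoretical Proofs

### B.1 Proof of Proposition 3.3(b) and (c)

Apply Lemma A.3 to $A=\eta_0$ with $\epsilon=\min\{1,\epsilon_{\mathcal K}/(C_0+1)\}$. Put $g=\Phi(\eta)$ and $\omega=\omega(\eta)$. For each $L\in[\epsilon,R]$,

$$x_Lgx_L^{-1}=\Phi(S+B_L),\qquad|B_L|\le C_0L+e^{\vartheta(a_L)}\omega.\tag{B.1}$$

With $L=\epsilon$, Lemma A.2(b) forces

$$e^{\vartheta(a_\epsilon)}\omega\ge\epsilon.\tag{B.2}$$

Hence $\omega\ge\epsilon^hR^{1-h}$, which is (b).

For (c), suppose that $\omega\le L^hR^{1-h}$ along a sequence $R\to\infty$, where $L=c_1\log R$ and $c_1$ is chosen below. By (B.2),

$$\sum_in_i\bigl(\log(R/\epsilon)-\alpha_i(a_\epsilon)\bigr)\le h\log(L/\epsilon).$$

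Every summand is nonnegative. So $m_i\ge\log R-O(\log L)$ for every $i$, and

$$a_L=(\log R)Z+O(\log L).$$

By (B.1), $|B_L|\le(C_0+1)L$. Lemma A.2(a) and $\det g=1$ then give $\|\operatorname{Ad}(x_Lgx_L^{-1})\|\le Ce^{C_1L}$, where $C_1$ depends only on $G$.

Now conjugate back by $e^{a_L}$. For $j'<j$, the block of $\operatorname{Ad}(kgk^{-1})$ from $\mathfrak g_j$ to $\mathfrak g_{j'}$ has norm at most $CL^Ce^{C_1L}/R$. This tends to zero if $c_1=1/(2C_1)$. Any limit point of $kgk^{-1}$ therefore normalizes $\mathfrak g_{\ge0}$. By compactness of $K$ and $\mathcal K$, we get $\mathcal K\cap\mathcal P\ne\emptyset$, a contradiction. ∎

### B.2 Proof of Proposition 3.3(a)

Put $\mathfrak f=\mathfrak g_{1-h}$ and $D=e^{(\log R)Z}$. Fix a drift $A\in\mathfrak g_{\le1}$. For $v\in H_0^1([0,\tau];\mathfrak g)$, let $\Psi(v)$ be the endpoint of $M'=M(A+v)$ with $M_0=1$. Concatenating controls multiplies their endpoints.

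Suppose that $D^{-1}gD=\Psi(q+b)$, where $q$ takes values in $\mathfrak f$ and $\tau\le C$. Then $\eta_s=\tau\operatorname{Ad}(D)(A+q+b)(\tau s)$ satisfies

$$\Phi(\eta)=g,\qquad|\eta_0|\le CR,\qquad\|\eta'\|_2\le C\bigl(R^{1-h}\|q'\|_2+R^{h-1}\|b'\|_2\bigr).\tag{B.3}$$

Let $\Lambda=C_2\log R$, with $C_2$ fixed below. Call a family of group elements *cheap* if each equals some $\Psi(q+b)$ with

$$\tau=O(1),\qquad\|q'\|_2=O(\Lambda^h),\qquad\|b'\|_2=O(R^{2-2h}).$$

A product of boundedly many cheap elements is cheap. By (B.3), it suffices to show that the elements $D^{-1}gD$, $g\in\mathcal K$, are cheap.

**Step 1: a periodic drift.** A root vector $X\in\mathfrak g_\beta$ satisfies $[X,X^\top]=|X|^2\beta^\sharp$, where $\beta^\sharp\in\mathfrak a$ is dual to $\beta$. The element $Z$ is a positive combination of the $\alpha_i^\sharp$, and differences of simple roots are not roots. So we can choose nonzero $J_i\in\mathfrak g_{\alpha_i}$ such that $J=\sum J_i$ satisfies $[J,J^\top]=2Z$.

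Then $(J,2Z,J^\top)$ is an $\mathfrak{sl}_2$-triple. Take $A=2\pi(J-J^\top)$. This matrix is skew, $e^A=1$, and $\operatorname{Ad}(e^{A/4})\mathfrak f=\mathfrak f^\top$.

Let $\mathfrak h$ be the Lie algebra generated by all the spaces $\operatorname{Ad}(e^{sA})\mathfrak f$. It is stable under transposition. Hence it is reductive, and $[\mathfrak h,\mathfrak h]$ is the orthogonal complement of its center. A generator $X$ is nilpotent and commutes with $z^\top$ for every central $z$, so $\operatorname{tr}(z^\top X)=0$. Thus $\mathfrak h$ is semisimple. Its connected group has a Cartan decomposition $H=K_H\exp(\mathfrak a_H)K_H$, with $K_H$ compact.

**Step 2: compact subsets of $H$ are cheap.** The path $\widetilde M_s=M_se^{-sA}$ solves

$$\widetilde M'=\widetilde M\operatorname{Ad}(e^{sA})v,\tag{B.4}$$

and agrees with $M$ at integer times. So the endpoints of $\mathfrak f$-valued controls of integer duration form a semigroup $\Sigma\subset H$.

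For $F\in\mathfrak f$, a narrow pulse of integral $tF$ at time $s\in(0,1)$ has an endpoint close to $\exp(t\operatorname{Ad}(e^{sA})F)$. As the pulse narrows, the convergence holds in $C^1_{\rm loc}$ as a function of $t$. By Chow's theorem, products of these exponentials exhaust $H$, and some product map is a submersion at some point.

Hence $\Sigma$ is dense in $H$ and contains a nonempty open set $O$ reached by controls of bounded duration and $H^1$ norm. The sets $mO$ with $m\in\Sigma$ cover $H$, and finitely many of them cover any compact subset.

**Step 3: a large cheap element.** Fix $F\in\mathfrak f$ with $|F|=1$, and put $X=F+\sum\sqrt{n_i}\,J_i/|J_i|$. No $\alpha_i+\vartheta$ is a root, so

$$[X,X^\top]=\sum n_i\alpha_i^\sharp-\vartheta^\sharp=0.$$

The matrix $J+F$ is conjugate under $\exp\mathfrak a$ to a positive multiple of $X$. It is therefore not nilpotent. Conjugation by $e^{i\pi Z/h}$ sends $J+F$ to $e^{i\pi/h}(J-F)$, so $J+F$ and $J-F$ cannot both have purely imaginary spectrum. Both are traceless. After changing the sign of $F$ if necessary, $J+F$ has an eigenvalue with positive real part.

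The matrix $B=A+2\pi\Lambda^hF$ is conjugate to $2\pi\Lambda(J+F-\Lambda^{-2}J^\top)$. Hence $\operatorname{spr}e^B\ge e^{c\Lambda}$.

Raise the control linearly from $0$ to $2\pi\Lambda^hF$ in unit time, hold it for time $0$ or $1$, and lower it linearly in unit time. This gives cheap elements $m_0=U_1U_2$ and $m_1=U_1e^BU_2$ of $H$. The product $m_1m_0^{-1}$ is conjugate to $e^B$. So one of $m_0,m_1$ lies in $K_He^aK_H$ for some $a\in\mathfrak a_H$ with $|a|\ge c\Lambda/2$.

By Step 2, $e^{wa}$ is cheap for every $w$ in the Weyl group of $H$. Since $\sum_wwa=0$, the element $e^{-a}$ is cheap too.

**Step 4: amplification.** Fix $\phi\in H_0^1[0,1]$ with $\int\phi=1$. By (B.4), the control $b_s=\phi(s)\operatorname{Ad}(e^{-sA})Y$ has endpoint $e^Y$. So $e^Y$ is cheap for all $Y\in\mathfrak g$ with $|Y|\le R^{2-2h}$.

Extend $\mathfrak a_H$ to a fixed maximal abelian space $\mathfrak a'$ of symmetric matrices in $\mathfrak g$. Choose simple roots for $\mathfrak a'$ that make $a$ dominant. One of them, $\beta$, satisfies $\beta(a)\ge c\Lambda$. Let $\mathfrak u$ be the sum of the positive root spaces involving $\beta$. Only finitely many $\mathfrak u$ can occur.

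The map $\operatorname{Ad}e^{-a}$ contracts $\mathfrak u$ by at least the factor $e^{-c\Lambda}$, and $\operatorname{Ad}e^a$ does the same to $\mathfrak u^\top$. Given $p$, we can thus choose $C_2$ so that $e^Y$ is cheap for all $Y\in\mathfrak u\cup\mathfrak u^\top$ with $|Y|\le R^p$.

The spaces $\mathfrak u$ and $\mathfrak u^\top$ generate a nonzero ideal, hence all of $\mathfrak g$. By Chow's theorem and compactness, products of a bounded number of exponentials from their unit balls cover $K$. So $K$ is cheap.

Finally, in $SL_2(\mathbb R)$,

$$\operatorname{diag}(e^t,e^{-t})\in SO_2\begin{pmatrix}1&2\sinh t\\0&1\end{pmatrix}SO_2 .$$

Apply this to the root $\beta$. It shows that $e^{t\beta^\vee}$ is cheap for $|t|\le(p-1)\log R$, where $\beta^\vee$ is the coroot. The Weyl conjugates of $\beta^\vee$ span $\mathfrak a'$. Also $D^{-1}gD\in Ke^{a'}K$ for some $a'\in\mathfrak a'$ with $|a'|\le C\log R$. A sufficiently large fixed $p$ therefore makes $D^{-1}gD$ cheap. ∎

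### B.3 Proof of Proposition 3.3(d)

Here $\mathfrak f=\mathbb RE_{n1}$, where $E_{ij}$ denotes a matrix unit. Let $p$ be a monic polynomial of degree $n$ with distinct real roots that sum to zero and have pairwise distinct nonzero differences. Let $A$ be its companion matrix, with ones on the superdiagonal and the coefficients in the first column. Let $\Sigma$ be the semigroup of all $\Psi(qE_{n1})$, with arbitrary duration.

Right eigenvectors of $A$ have nonzero first entry, and left eigenvectors have nonzero last entry. So $E_{n1}$ has no zero entry in an eigenbasis of $A$. Polynomials in $\operatorname{ad}A$ isolate each off-diagonal entry, so $A$ and $E_{n1}$ generate $\mathfrak{sl}_n$. By Krener (1974), some product of their exponentials, with positive times, is a submersion at some point. Approximating by pulses as in Step 2 shows that $\Sigma$ contains an open set $O$ reached by controls of bounded duration and norm.

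A row vector solves $v'=v(A+qE_{n1})$ exactly when $v=(y^{(n-1)},\dots,y)$ and $p(\partial)y=qy$. Given nonzero jets at $0$ and $1$, take the local solutions of $p(\partial)y=0$ with these jets. They do not vanish in small punctured neighborhoods of the endpoints. Join them by smooth nonvanishing arcs, inserting one local solution with a simple zero if the signs differ. Then $q=p(\partial)y/y$, extended by zero at the zeros of $y$, is smooth and compactly supported. Thus $\Sigma$ is transitive on nonzero row vectors.

A subsemigroup of $SL_n(\mathbb R)$ that has nonempty interior and is transitive on $\mathbb R^n\setminus\{0\}$ is the whole group (San Martin and Tonelli, 1995). Applying this to $\Sigma^\top$ gives $\Sigma=SL_n(\mathbb R)$. Covering by finitely many translates $mO$, we reach any compact set with controls of bounded duration and norm.

After conjugation by $K$, an element $g\in\mathcal K$ is upper triangular. Then $D^{-1}gD$ stays in a compact set for $R\ge1$, and (B.3) applies with $b=0$. ∎

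### B.4 Proof of Theorem 3.2

**Lower bounds.** Suppose that the endpoints cannot be coupled through a closed set $\mathcal S$. We claim that there are a compact $\mathcal K\subset G\setminus\mathcal S$ and $\delta>0$ such that

$$\Gamma(x^{-1}y\in\mathcal K)\ge2\delta\quad\text{whenever the marginals of }\Gamma\text{ are within }\delta\text{ of }\rho_0,\rho_1.\tag{B.5}$$

Otherwise, take counterexamples $\Gamma_j$ for $\delta=1/j$ and for compact sets whose interiors increase to $G\setminus\mathcal S$. These measures are tight. By the portmanteau theorem, any limit is a coupling through $\mathcal S$. This contradiction proves the claim.

For $\mathcal S=\mathcal E$, combine Proposition 3.3(b) with (A.2) at $R=T^{-1/(2h)}$. This gives $\mu_T(\mathcal K)\le e^{-c\lambda_T}$. For $\mathcal S=\mathcal E\cup\mathcal P$, use Proposition 3.3(c) at $R=T^{-1/(2h)}\ell_T$. This gives $\mu_T(\mathcal K)\le e^{-c\lambda_T\ell_T^2}$.

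For every event $V$,

$$\mathrm{KL}(P\|Q)\ge P(V)\log\frac1{Q(V)}-\log2.\tag{B.6}$$

Together with (B.5), this proves (b), (c) and their versions for approximate marginals.

**Upper bounds.** Proposition 3.3(a) at $R=T^{-1/(2h)}\ell_T$ gives $\mathcal A_T\le C\lambda_T\ell_T^2$ on compact sets. Lemma A.1, applied to the product coupling, proves (a).

Now let $G=SL_n(\mathbb R)$ and let $\mathcal K$ be compact. We claim that

$$\sup_{\mathcal K\cap\mathcal P}\mathcal A_T\le C\lambda_T,\qquad\int_{\mathcal K\cap\mathcal E}\mathcal A_T\,dg=o(\lambda_T).\tag{B.7}$$

The first bound is Proposition 3.3(d) at $R=T^{-1/(2n)}$. For the second, let $\Delta(g)$ be the discriminant of the characteristic polynomial.

If $g\in\mathcal K\cap\mathcal E$ and $\Delta(g)\ne0$, then $g$ has no negative eigenvalue, by (4.1). Its principal logarithm is real and traceless. Lagrange interpolation bounds its norm by $C|\Delta(g)|^{-1/2}$. So $\mathcal A_T(g)\le CT^{-2-1/(2n)}$ when $|\Delta(g)|\ge T^{1/(2n)}$.

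The remaining set has measure $O(T^c)$, because $\Delta$ is analytic and not identically zero. On that set we use $\mathcal A_T\le C\lambda_T\ell_T^2$. This proves (B.7). Part (d) follows from Lemma A.1, with $U$ so small that $\mathcal DU^{-1}\subset\mathcal E\cup\mathcal P$. ∎

### B.5 Proof of Corollary 3.4

Part 1 follows from $\mathcal C_T\le\mathrm{KL}(\rho_0\otimes\rho_1\|\mathcal R_T)\le\log(1/m)$.

For Part 2, take $\mathcal K$ from (B.5) with $\mathcal S=\mathcal E$. A successful pool must contain a pair with displacement in $\mathcal K$. This has probability at most $N_Qe^{-c\lambda_T}$.

For Part 3, put $R=T^{-1/(2h)}$. By (A.2), the bounds

$$|\eta_0|\le R\ell_T^2,\qquad\omega(\eta)\le R^{1-h}\ell_T^2$$

fail with $Q$-probability at most $Ce^{-c\lambda_T\ell_T^4}$. By (B.6) and Theorem 3.2(a), they fail with $P^{\rm SB}$-probability $o(1)$. So with probability at least $\delta$, they hold and $\Phi(\eta)\in\mathcal K$. On this event, Proposition 3.3(b) gives $|\eta_0|\ge cR\ell_T^{-2}$. The velocity bounds follow from $\xi_0=\eta_0/r_T$.

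Let $M_s$ be the flow of $\eta$. The path $Y_s=e^{s\eta_0}M_s^{-1}$ solves

$$Y'=-YM_s(\eta_s-\eta_0)M_s^{-1}.$$

Since $\det M_s=1$, its coefficient is at most $C\omega(\eta)\sup|M_s|^N$. If this quantity were small, $e^{\eta_0}=Y_1M_1$ would be close to $\mathcal K$, which has positive distance from $\mathcal E$. Hence $\sup|M_s|^N\ge c/\omega(\eta)\ge cT^{-1/4}\ell_T^{-2}$. Because $g_t=g_0M_{s(t)}$ and $g_0$ lies in a compact set, this proves the excursion bound. No sequence of the rescaled laws with $T\to0$ is therefore tight. ∎

### B.6 Proof of Theorem 3.5

Here $\mathcal E=\{\operatorname{tr}g\ge-2\}$. Put $X_q=E_{12}+qE_{21}$ and $D_r=\operatorname{diag}(r^{1/2},r^{-1/2})$. The rows of the flow $M_s$ of $X_q$ are $(y_i',y_i)$, for two independent solutions of $y''=qy$. So $q$ is admissible for $\mathcal H(t)$ exactly when $\Phi(X_q)$ is lower triangular with trace $t$.

**Properties of $\mathcal H$.** Finiteness follows from the controllability proved in B.3, after a time rescaling and a diagonal conjugation.

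The derivative of $q\mapsto\Phi(X_q)$ in the direction $p$ is $(\int p\,M_sE_{21}M_s^{-1}ds)M_1$. Up to sign, the entries of $M_sE_{21}M_s^{-1}$ are $y_1^2$, $y_1y_2$ and $y_2^2$. These functions are linearly independent, so the map is everywhere a submersion. Hence $\mathcal H$ is upper semicontinuous. At $t=-2$, use $q\equiv-\pi^2$, whose endpoint is $-I$.

Let $t_j\to t<-2$, and let $q_j$ be admissible for $t_j$ with $\|q_j'\|_2$ bounded. If $|q_j(0)|\to\infty$ along a subsequence, a diagonal conjugation turns $X_{q_j}$ into $|q_j(0)|^{1/2}(E_{12}\pm E_{21})+o(1)$. The endpoint is conjugate to a diagonal matrix of trace $t_j$, which contradicts Lemma A.2(b). So $q_j$ is bounded in $H^1$, and its weak limits are admissible for $t$. Thus $\mathcal H$ is lower semicontinuous and the infimum is attained. It is positive because a constant $q$ produces an exponential.

**Upper bound.** Let $\operatorname{tr}g<-2$, and let $q$ be a minimizer for $\mathcal H(\operatorname{tr}g)$. After conjugation by a rotation, $g$ is upper triangular with the same diagonal as $\Phi(X_q)$. Choose a lower unipotent $V$ such that $V\Phi(X_q)V^{-1}$ is diagonal. This diagonal matrix equals $\lim_{r\to\infty}D_r^{-1}gD_r$. By the submersion property, there are $q_r\to q$ in $H^1$ with

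$$V\Phi(X_{q_r})V^{-1}=D_r^{-1}gD_r.$$

The velocity $\eta=\operatorname{Ad}(D_rV)X_{q_r}$ has endpoint $g$. It satisfies $|\eta_0|=r+O(1)$ and $\eta'=q_r'E_{21}/r$. Taking $r=bT^{-1/4}$ gives

$$\limsup_{T\to0}T^{5/2}\mathcal A_T(g)\le\min_{b>0}\Bigl(\frac{b^2}2+\frac{\mathcal H(\operatorname{tr}g)}{4\gamma b^2}\Bigr)=\kappa(g).$$

Lemma A.1, (B.7) and the reverse Fatou lemma give $\limsup T^{5/2}\mathcal C_T\le\int w_U\kappa$. Now shrink $U$, and approximate an optimal coupling by block couplings.

**Lower bound.** Put $R=T^{-1/4}$. By (A.1),

$$\eta_s=RX+R^{-1}Y_{\theta_T(s)},$$

where $\theta_T$ is deterministic and $\theta_T(s)\to s$ uniformly. Here $X$ is Gaussian and $Y$ is an independent Brownian motion on $[0,1]$, with variance parameters asymptotic to $T^{5/2}$ and $2\gamma T^{5/2}$. By Schilder's theorem, $(X,Y)$ satisfies a large deviation principle with speed $T^{-5/2}$ and good rate function

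$$I(X,Y)=\tfrac12|X|^2+\tfrac1{4\gamma}\|Y'\|_2^2 .$$

Consider deterministic sequences $T_j\to0$ and $(X_j,Y_j)\to(X,Y)$ uniformly, whose endpoints $g_j$ converge to $g$. We claim that

$$I(X,Y)\ge\kappa(g).\tag{B.8}$$

We may assume that $\operatorname{tr}g<-2$ and $I(X,Y)<\infty$. Since $|\eta_0|=O(R)$ and $\omega(\eta)=O(1/R)$, Lemma A.3 and (B.2) give $e^{\vartheta(a_\epsilon)}\asymp R$. By (B.1), $\operatorname{Ad}(x_\epsilon)\eta=S+O(1)$, and Lemma A.2(a) bounds the symmetric part of $S$. The upper right entry of $\operatorname{Ad}(x_\epsilon)\eta_0$ is $O(R)/R$, so the whole matrix is bounded.

Along a subsequence, the rotations $k_j$ from Lemma A.3 therefore converge to some $k$, and uniformly in $s$,

$$\operatorname{Ad}(D_R^{-1}k_j)\eta_s\longrightarrow\begin{pmatrix}a&b\\d+z(s)&-a\end{pmatrix},\qquad b=(kXk^{-1})_{12},\quad z=(kYk^{-1})_{21}.$$

The endpoint of the limit is $\lim D_R^{-1}k_jg_jk_j^{-1}D_R$. It is lower triangular with trace $\operatorname{tr}g$. If $b$ were zero, this trace would be positive, so $b\ne0$. Conjugation by $\left(\begin{smallmatrix}1&0\\a&b\end{smallmatrix}\right)$ turns the limit into $X_q$, with $q=a^2+b(d+z)$. Hence $\mathcal H(\operatorname{tr}g)\le|X|^2\|Y'\|_2^2$, and the arithmetic–geometric mean inequality gives (B.8).

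For compact $\mathcal K$, let $F_\tau$ be the closure of the set of $(X,Y)$ whose endpoint lies in $\mathcal K$ for some $T<\tau$. These closed sets decrease as $\tau\downarrow0$. Since $I$ is good, $\inf_{F_\tau}I$ tends to $\inf_{\bigcap F_\tau}I$, which is at least $\min_{\mathcal K}\kappa$ by (B.8). Therefore

$$\limsup_{T\to0}T^{5/2}\log\mu_T(\mathcal K)\le-\min_{\mathcal K}\kappa .$$

Cover $\mathcal D$ by finitely many compact sets on which $\kappa$ has arbitrarily small oscillation. This gives

$$\limsup_{T\to0}T^{5/2}\log\int_{\mathcal D}e^{\kappa/T^{5/2}}d\mu_T\le0.$$

For every coupling $\Gamma$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(\Gamma\|\mathcal R_T)\ge T^{-5/2}\int\kappa(x^{-1}y)\,d\Gamma-\log\int_{\mathcal D}e^{\kappa/T^{5/2}}d\mu_T .$$

Minimizing over $\Gamma$ and letting $T\to0$ completes the proof. ∎
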